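\documentclass{article}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\setof}[2]{\{#1\,|\:#2\}}
\newcommand{\card}[1]{|#1|}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\eF}[1]{\mathbb{F}_{#1}}
\newcommand{\Sym}[1]{\mathrm{Sym}(#1)}
\newcommand{\cstr}{\mathcal{C}}
\newcommand{\restr}[2]{#1{\scriptstyle |}_{#2}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newenvironment{example}{\par\vspace{1ex}\noindent\emph{Example.}}%
{\hspace{0.5em}$\Diamond$\par\vspace{1ex}}
\newenvironment{proof}{\par\noindent\emph{Proof.}}%
{\hspace*{\fill}$\Diamond$\par\vspace{1ex}}

\title{A Short Proof of the Dichotomy for Constraints in Elementary
Abelian $p$-Groups of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
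A $k$-constraint on a permutation allows each point at most $k$
images. For a fixed prime $p$ and a fixed $k\geq 2$, Boy de la Tour
and Echenim proved that satisfying such a constraint in an elementary
Abelian permutation $p$-group is polynomial if $k=p=2$, and
NP-complete otherwise. Their algorithm applies more generally to the
constraints they call linear. We give a shorter proof of these
results. A linear constraint is solved by a system of equations that
is read off addition tables, with no basis to compute. All the hard
cases follow from one reduction from graph colouring.
\end{abstract}
keywords: symmetries, linear equations, graph colouring, complexity

\section{Introduction}\label{sec-intro}

To prune a search with a group of symmetries, one has to find in this
group an element that moves certain points to suitable places. The
group is known only by its generators, and is usually far too large to
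be listed. Boy de la Tour and Echenim \cite{BE11} determined the
complexity of this task when the group is an elementary Abelian
$p$-group and each point has at most $k$ admissible images. So-called
linear constraints, which include all constraints with $k=p=2$, can be
solved in polynomial time. The problem is NP-complete if $k\geq 3$, or
if $k=2$ and $p\geq 3$.

Their algorithm is built on coordinates. It turns the orbits into
affine spaces, tests linear dependence through orbit partitions,
extracts a basis of a space that contains the group, and obtains
equations for the group and for the constraint by completing bases and
inverting matrices. Their hardness proof consists of two reductions,
on different permutation domains, from two variants of exact
satisfiability. We know of no other proof of the whole classification.

The purpose of this paper is to show that most of this can be
dispensed with. After stating the problem in Sections \ref{sec-def}
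and \ref{sec-cstr}, we observe in Section \ref{sec-algbr} that the
addition table of the group induced on an orbit is small, and that it
already \emph{is} a set of linear relations. The required equations
can therefore be written down at once, and Section \ref{sec-solv}
solves linear constraints by one Gaussian elimination. In Section
\ref{sec-NPC} a single reduction from graph colouring replaces the two
original ones. The only results used without proof in these sections
are that Gaussian elimination is polynomial and that 3-colourability
is NP-complete.

The ingredients have precedents. From \cite{BE11} we keep the sets
$V_O$ defined below, the use of the classical regularity of transitive
Abelian groups, and the idea of building hard instances from
translations. Problems on Abelian permutation groups were reduced to
linear congruences by McKenzie and Cook \cite{MC87}, and the
tractability of coset constraints over a fixed finite group is due to
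Feder and Vardi \cite{FV98}. Presenting a group by its table is a
textbook device, and replacing a set by its affine combinations is the
affine relaxation of constraint satisfaction, see e.g.\ \cite{BG19}.
For odd $p$ our reduction uses the edge subdivision known from
homomorphisms to odd cycles \cite{MSW81,HN90}. For $p=2$ it asks for a
fixed-point-free element of an elementary Abelian 2-group, a problem
shown NP-complete in \cite{BJ05,CW10}; the orbits in \cite{CW10} have
at most four points, as ours do.

\section{Definitions}\label{sec-def}

Throughout, $p$ is a fixed prime and $A$ is a set of $n$ points. We
write $a^g$ for the image of $a\in A$ by $g\in\Sym{A}$. Let
$g_1,\ldots,g_m$ be commuting permutations of $A$ whose orders divide
$p$. The group $G$ they generate is an \emph{elementary Abelian
$p$-group}. We write it additively and regard it as an $\eF{p}$-vector
space, whose subspaces are its subgroups. Its elements are the sums
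\[g(x)=\sum_{i=1}^m x_ig_i,\qquad x\in\eF{p}^m.\]

The letter $O$ always denotes an orbit of $G$. The orbits are the
connected components of the graph with edges $\set{a,a^{g_i}}$, so
they can be found in polynomial time. Restriction to $O$ is a linear
map from $G$ onto the \emph{constituent}
$G_O=\setof{\restr{u}{O}}{u\in G}$.

\section{Constraints on symmetries}\label{sec-cstr}

The two definitions of this section come from \cite{BE11}.

\begin{definition}
A \emph{constraint} is a function $\cstr:A\rightarrow 2^A$. It is a
\emph{$k$-constraint} if no set $\cstr(a)$ has more than $k$ elements.
Given $A$, $g_1,\ldots,g_m$ and $\cstr$, the problem \textsc{gc} asks
whether there is a \emph{solution}, i.e., an element $u\in G$ with
$a^u\in\cstr(a)$ for all $a\in A$. Its search version asks for such an
element.
\end{definition}

The constraint can be checked one orbit at a time. If we let
\[V_O=\setof{v\in G_O}{\forall a\in O,\ a^v\in\cstr(a)},\]
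then $u\in G$ is a solution iff $\restr{u}{O}\in V_O$ for every $O$.

\begin{definition}
The constraint $\cstr$ is \emph{linear} if $\prod_O V_O$ is empty or
is a coset of a subspace of $F=\prod_O G_O$.
\end{definition}

Projections and products of cosets are cosets. Hence $\cstr$ is linear
iff some $V_O$ is empty or every $V_O$ is a coset in $G_O$.

\section{From addition tables to linear equations}\label{sec-algbr}

We first check that the constituents are small enough to be listed,
and then turn their addition tables into equations.

\begin{lemma}\label{lem-small}
For all $a\in O$ we have $\card{G_O}\leq\card{O}$ and
$\card{V_O}\leq\card{\cstr(a)}$. Both $G_O$ and $V_O$ can be listed in
polynomial time.
\end{lemma}
\begin{proof}
An element $v\in G_O$ is determined by $a^v$, because every point of
$O$ has the form $a^t$ with $t\in G_O$, and $(a^t)^v=(a^v)^t$. This
gives both bounds. To list $G_O$, close $\set{0}$ under addition of
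the $\restr{g_i}{O}$, which takes at most $m\card{O}$ additions. To
list $V_O$, test each element of $G_O$.
\end{proof}

Introduce a symbol $[t]$ for each $t\in G_O$, and consider the space
of formal $\eF{p}$-linear combinations of these symbols. In this space
we write the system
\begin{equation}\tag{$S_O$}
\left\{\begin{aligned}
\sum_{i=1}^m x_i\,[\restr{g_i}{O}]
 &= \sum_{v\in V_O} y_v\,[v]
  + \sum_{s,t\in G_O} z_{s,t}\,\bigl([s]+[t]-[s+t]\bigr),\\
\sum_{v\in V_O} y_v &= 1.
\end{aligned}\right.
\end{equation}
The first line stands for one scalar equation per symbol, so $S_O$
consists of $\card{G_O}+1$ linear equations over $\eF{p}$. The
unknowns $x_i$ are common to all orbits, while each orbit has its own
unknowns $y_v$ and $z_{s,t}$.

\begin{lemma}\label{lem-sys}
If $V_O$ is a coset, then $x\in\eF{p}^m$ extends to a solution of
$S_O$ iff $\restr{g(x)}{O}\in V_O$.
\end{lemma}
\begin{proof}
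Let $u=\restr{g(x)}{O}=\sum_i x_i\,\restr{g_i}{O}$. Suppose that $S_O$
holds, and apply the linear map $[t]\mapsto t$ to its first line. The
last sum vanishes, which leaves $u=\sum_v y_v v$. For any $w\in V_O$
the second line then gives $u-w=\sum_v y_v(v-w)$. This vector lies in
the subspace $V_O-w$, hence $u\in V_O$.

Conversely, suppose that $u\in V_O$, and let $R$ be the span of the
vectors $[s]+[t]-[s+t]$. Modulo $R$ the map $t\mapsto[t]$ is additive,
hence $\eF{p}$-linear. Thus $\sum_i x_i[\restr{g_i}{O}]-[u]\in R$, and
$S_O$ holds with $y_u=1$, all other $y_v=0$, and suitable $z_{s,t}$.
\end{proof}

\begin{example}
Let $p=2$, $O=\set{1,2,3,4}$, $g_1=(1\ 2)(3\ 4)$, $g_2=(1\ 3)(2\ 4)$
and $g_3=g_1+g_2$. If $V_O=\set{g_1,g_2}$, then $x=(0,1,1)$ is
accepted thanks to the identity
\[[g_2]+[g_3]=[g_1]+\bigl([g_2]+[g_3]-[g_2+g_3]\bigr).\]
If $V_O=\set{g_1,g_2,g_3}$, which is not a coset, then $x=0$ is
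wrongly accepted: take all $y_v$ and $z_{g_1,g_2}$ equal to 1, and the
other $z_{s,t}$ equal to 0. This set will be the source of hardness
for $p=2$.
\end{example}

\section{Solving linear constraints}\label{sec-solv}

Let $S$ be the union of the systems $S_O$. By Lemma \ref{lem-small} it
has at most $2n$ equations and $m+n+n^2$ unknowns, and it can be
written in polynomial time.

\begin{theorem}\label{thm-lin}
If $\cstr$ is linear, then $g(x)$ is a solution of \textsc{gc} iff $x$
extends to a solution of the linear system $S$. Hence, in elementary
Abelian $p$-groups, the decision and search versions of \textsc{gc}
are polynomial for linear constraints.
\end{theorem}
\begin{proof}
If some $V_O$ is empty, then the instance has no solution and $S_O$
contains the equation $0=1$. Otherwise every $V_O$ is a coset, and
Lemma \ref{lem-sys} applies to each orbit. It remains to solve $S$ by
Gaussian elimination and, if it is consistent, to return $g(x)$.
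\end{proof}

\begin{corollary}\label{cor-22}
Both versions of \textsc{gc} are polynomial for 2-constraints in
elementary Abelian 2-groups.
\end{corollary}
\begin{proof}
By Lemma \ref{lem-small}, a non-empty $V_O$ has the form
$\set{v,w}=v+\set{0,w-v}$, possibly with $v=w$. Over $\eF{2}$ this is
a coset.
\end{proof}

In the same way 1-constraints are linear for every $p$. Linearity can
also be tested in polynomial time from the lists $V_O$, since a
non-empty set is a coset iff it is closed under $(r,s,t)\mapsto r-s+t$.

In \cite[Theorem 8]{BE11} the unknowns of the system are the
coordinates of the solution in a basis $\mathbf{f}$ of $F$. The
algorithm above has no use for $\mathbf{f}$, but that formulation
follows from Theorem \ref{thm-lin}. The basis $\mathbf{f}$ consists,
for each $O$, of those $\restr{g_i}{O}$ that lie outside the subgroup
generated by the preceding ones, and these subgroups can be listed as
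in Lemma \ref{lem-small}. The coordinates of an element of $G_O$ are
found by trying all $\card{G_O}\leq n$ tuples. This gives the
coordinate vector $\xi_i$ of each $g_i$. Add to $S$ the equations
$\xi=\sum_i x_i\xi_i$, and put the result in row echelon form with the
new unknowns $\xi$ last. The rows that do not involve $x$, $y$ or $z$
then define exactly the coordinate vectors of the solutions.

\section{NP-completeness results}\label{sec-NPC}

We reduce from $q$-colourability of graphs. This problem is
NP-complete for $q=3$ \cite[problem GT4]{GJ79}, and hence for every
fixed $q\geq 3$: add $q-3$ vertices, each adjacent to all other
vertices.

The colours are the elements of an $\eF{p}$-vector space $Q$, which we
choose together with a set of steps $D\subseteq Q$ and a length
$\ell$:
\[\begin{array}{c|ccc}
 & Q & D & \ell\\ \hline
p=2 & \eF{2}\times\eF{2} & Q\setminus\set{0} & 1\\
p\geq 3 & \eF{p} & \set{1,-1} & p-2
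\end{array}\]
In both cases $\card{Q}\geq 3$, and
\begin{equation}\tag{$*$}
\mbox{the sums of $\ell$ terms from $D$ are exactly the non-zero
elements of $Q$.}
\end{equation}
This is trivial for $p=2$. For odd $p$, a sum with $j$ terms equal to
$-1$ has the value $p-2-2j\equiv -2(j+1)$, and $j+1$ ranges over
$1,\ldots,p-1$.

Given a simple graph $\Gamma$, replace each edge by a directed path of
$\ell$ arcs, in either direction, whose inner vertices are new. Let
$N$ and $E$ be the resulting sets of vertices and arcs, and let
$A=E\times Q$. For each function $c\in Q^N$ we define a permutation
$\pi(c)$ of $A$, and we define a constraint $\cstr$, by
\[\tuple{e,w}^{\pi(c)}=\tuple{e,\,w+c(\beta)-c(\alpha)},\qquad
  \cstr(\tuple{e,w})=\set{e}\times(w+D),\]
where $e$ is an arc from $\alpha$ to $\beta$ and $w\in Q$. The map
$\pi$ is a group morphism from $Q^N$ to $\Sym{A}$. Its image $G$ is
therefore an elementary Abelian $p$-group, generated by the images of
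the at most $2\card{N}$ standard basis vectors of $Q^N$. Its orbits
are the sets $\set{e}\times Q$, so each $\cstr(a)$ lies in the orbit
of $a$, as in the normal form used in \cite{BE11}. The generators and
the $\card{D}$-constraint $\cstr$ can be computed in polynomial time.

\begin{lemma}\label{lem-col}
$\Gamma$ is $\card{Q}$-colourable iff $\cstr$ has a solution in $G$.
\end{lemma}
\begin{proof}
By definition $\pi(c)$ is a solution iff $c(\beta)-c(\alpha)\in D$ for
every arc from $\alpha$ to $\beta$. By $(*)$, values given at the two
ends of a path extend along it in this way iff they are different.
Since the paths share no inner vertex, a function from the vertices of
$\Gamma$ to $Q$ extends to such a $c$ iff it is a proper colouring.
\end{proof}

\begin{theorem}\label{thm-NPC}
The problem \textsc{gc} for $k$-constraints in elementary Abelian
$p$-groups is NP-complete if $k\geq 3$, and also if $k=2$ and
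$p\geq 3$.
\end{theorem}
\begin{proof}
The problem is in NP: guess $x\in\eF{p}^m$ and test $g(x)$. In all the
stated cases $\card{D}\leq k$, so Lemma \ref{lem-col} gives
NP-hardness.
\end{proof}

\section{Conclusion and perspectives}\label{sec-concl}

Theorem \ref{thm-lin}, Corollary \ref{cor-22} and Theorem
\ref{thm-NPC} give the whole classification of \cite{BE11}. The gain
lies in the proof, and we claim none in running time: $S$ may have
about $n^2$ auxiliary unknowns, whereas the system of \cite{BE11} has
at most $n/p$ unknowns in all.

Because no basis is needed, the algorithm also carries over to
arbitrary Abelian permutation groups, a direction suggested in the
conclusion of \cite{BE11}. Lemma \ref{lem-small} uses only
commutativity, and the proof of Lemma \ref{lem-sys} holds with
$\mathbb{Z}$ in place of $\eF{p}$ and subgroups in place of subspaces.
An integer solution of a linear system, if there is one, can be found
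in polynomial time \cite{KB79}, and $g(x)$ is then obtained by
repeated doubling. Thus \textsc{gc} is polynomial in Abelian groups,
provided that every $V_O$ is empty or a coset of a subgroup of $G_O$.

\end{document}
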